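# Residual balancing attains the asymptotically exact oracle complexity of KKT points for bilinear convex-concave saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Primal-dual methods for $\min_x\max_y f(x)+\langle Kx,y\rangle-g(y)$ are usually stopped when their two KKT residuals fall below tolerances $\epsilon_x$ and $\epsilon_y$. We determine the worst-case cost of passing this test, including its leading constant. We consider deterministic algorithms in unrestricted dimension that know the convex functions $f,g$ and access $K$ through calls returning $(Kx,K^\top y)$. Suppose that $\|K\|\le\ell$ and that some solution satisfies $\|x^*\|\le R_x$, $\|y^*\|\le R_y$. Put $N=\ell(R_x/\epsilon_y+R_y/\epsilon_x)$. Then $N-3$ calls are necessary and $N+O(\sqrt N)$ calls are sufficient as $N\to\infty$. The lower bound comes from a problem with one conic constraint and is up to twice the classical bound for linear equations. The upper bound is attained by an anchored method whose stepsize ratio is set by implicit residual balancing. We also give an explicit alternating method with Euclidean KKT residual at most $2\ell R/m$ after $m$ single matrix-vector products, where $R$ bounds the norm of a solution. For bilinearly coupled monotone inclusions no deterministic method can guarantee less than $2\ell R/(m+3)$. For convex functions we prove the lower bound $7\ell R/(4(m+6))$.

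**Keywords:** saddle-point problem, KKT residual, oracle complexity, residual balancing, Halpern iteration

**AMS subject classifications.** 65K10, 65Y20, 90C25, 47H05

## 1 Introduction

We study the saddle-point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x)+\langle Kx,y\rangle-g(y),\tag{1.1}$$

in which $\mathcal X,\mathcal Y$ are Euclidean spaces, $f,g$ are proper closed convex functions and $K:\mathcal X\to\mathcal Y$ is linear. Its optimality system is the case $A=\partial f$, $B=\partial g$ of

$$0\in Ax+K^\top y,\qquad 0\in By-Kx,\tag{1.2}$$

where $A$ and $B$ are maximal monotone [3]. A *residual* at $(x,y)$ is a pair $d=(d_x,d_y)$ with $d_x\in Ax+K^\top y$ and $d_y\in By-Kx$. We call $(x,y)$ an *$(\epsilon_x,\epsilon_y)$-KKT point* if it has a residual with

$$\|d_x\|\le\epsilon_x\quad\text{and}\quad\|d_y\|\le\epsilon_y.\tag{1.3}$$

Bai, Chen, Yu and Zhang [1] proposed two ways of passing such a test sooner. One is to enlarge the product of the primal and dual stepsizes by crossing corrections. The other is to adapt their ratio so that the two errors stay balanced. In their robust principal component analysis experiments, which stop on the maximum of the two errors, the balanced variant is the fastest. Their analysis gives it no better guarantee than the fixed-stepsize method.

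This raises two questions. How soon can any method reach (1.3)? Can balancing reach that limit?

### 1.1 Notation

The starting point is the origin, which can always be arranged by translation. For (1.2), the symbols $\operatorname{prox}_{\tau f}$ and $\operatorname{prox}_{\sigma g}$ stand for $(\mathbf I+\tau A)^{-1}$ and $(\mathbf I+\sigma B)^{-1}$. For a pair $h=(h_1,h_2)$ we write

$$\|h\|^2=\|h_1\|^2+\|h_2\|^2,\qquad |h|=\max\{\|h_1\|,\|h_2\|\}.$$

An *algorithm* is deterministic, knows $f$ and $g$ (or $A$ and $B$) completely, and may compute with them at no cost. It learns about $K$ only through an oracle. A *call* at $(x,y)$ returns $(Kx,K^\top y)$, as in [17]. A *product* returns only one of these two vectors.

Fix positive numbers $\ell,R_x,R_y,\epsilon_x,\epsilon_y$. Consider all problems (1.1), in all dimensions, for which $\|K\|\le\ell$ and some solution satisfies $\|x^*\|\le R_x$, $\|y^*\|\le R_y$. Let $T_{\rm call}$ be the least $n$ such that some algorithm outputs an $(\epsilon_x,\epsilon_y)$-KKT point of every such problem within $n$ calls. Define $T_{\rm prod}$ in the same way for products. Clearly $T_{\rm call}\le T_{\rm prod}$. Finally, set

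$$N_x=\frac{\ell R_x}{\epsilon_y},\qquad N_y=\frac{\ell R_y}{\epsilon_x},\qquad N=N_x+N_y.\tag{1.4}$$

### 1.2 Related work

The method of Chambolle and Pock [4] converges when its stepsizes satisfy $\tau\sigma\|K\|^2<1$. Wider parameter regions for it and its corrected variants were found in [1, 2, 9, 20]. Residual balancing goes back to He, Yang and Wang [10] and was brought to (1.1) by Goldstein, Li and Yuan [7]. Those analyses, like that of [1], treat the changes of stepsize as a summable perturbation. Recent complexity results under further smoothness or strong convexity, such as [12, 19], concern orders of magnitude for other error measures.

The best residual bounds for (1.1) known to us come from Halpern's iteration [8], analyzed in [6, 11, 13]. This iteration also underlies recent linear programming solvers [5, 14]. Applied to the Chambolle-Pock map $\mathcal T$ with its metric $M$, it gives $\|u-\mathcal Tu\|_M\le\|u^*\|_M/k$ after $k$ iterations [11]. Each iteration needs two consecutive products. This yields (1.3) after about $2N$ calls or products. It also yields $\|d\|\le(4+o(1))\ell R/m$ after $m$ products, where $R\ge\|(x^*,y^*)\|$.

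The lower bounds known to us come from Nemirovski's work on linear equations [15]; see also [17, 21]. To leading order they are $\max\{N_x,N_y\}$ and $\ell R/m$. The gap to the upper bounds is therefore as large as a factor of four.

Park and Ryu [18] proved that Halpern's iteration is exactly optimal for a black-box nonexpansive map. Their hard instance is a cyclic shift that can be traversed in one direction only. It does not settle our problem, because access to both $K$ and $K^\top$ opens both directions of a linear cycle. We keep their idea of a cycle and close it through a nonlinear term that hides one direction.

We also use the resisting-oracle argument of [15] and the lifting of O'Connor and Vandenberghe [16].

### 1.3 The algorithms and contribution

Our first method is a balanced anchored primal-dual algorithm, B-APD (Algorithm 3.1). Its prediction step takes two parallel proximal steps with $\tau\sigma\ell^2=1$. The ratio $\tau/\sigma$ solves a scalar equation involving the predicted imbalance of the *next* residual. Solving this equation requires no oracle call, and the changes of stepsize need not be summable. One call and a correction step complete the iteration.

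Our second method is explicit and alternating. Put $z^0=y^0=0\in\mathcal Y$ and $z^1=0\in\mathcal X$. For $k=1,\dots,m$, compute

$$\text{(A-APD)}\quad\begin{cases}x^k=\operatorname{prox}_{\tau f}(z^k/k),\quad \bar z^k=(k-1)y^{k-1}+k\sigma Kx^k,&k\text{ odd},\\ y^k=\operatorname{prox}_{\sigma g}(z^k/k),\quad \bar z^k=(k-1)x^{k-1}-k\tau K^\top y^k,&k\text{ even},\\ z^{k+1}=2\bar z^k-z^{k-1}.\end{cases}\tag{1.5}$$

The output is $(x^m,\operatorname{prox}_{\sigma g}(\bar z^m/m))$ for odd $m$ and $(\operatorname{prox}_{\tau f}(\bar z^m/m),y^m)$ for even $m$. It costs $m$ products.

Our results are as follows. All upper bounds also hold for (1.2).

**(I) The number of calls.** For $N\ge16$,

$$N-3\ \le\ T_{\rm call}\ \le\ N+36\sqrt N+197\tag{1.6}$$

(Theorems 3.1 and 4.1). Thus the costs $N_x$ and $N_y$ of the two tolerances add. The upper bound uses $O(\log N)$ proximal evaluations per call. The lower bound allows unlimited work with $f,g$ and any fixed number of parallel calls per round. The leading term is also attained without knowing $R_x$ and $R_y$ (Theorem 3.2).

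**(II) The Euclidean residual.** A-APD guarantees $\|d\|\le2\ell R/m$. For (1.2), no algorithm guarantees less than $2\ell R/(m+3)$ with $m$ products, or even with $m$ calls. For (1.1) the lower bound is $7\ell R/(4(m+6))$ (Theorems 4.2 and 5.1).

**(III) The number of products.** We have $N-3\le T_{\rm prod}\le1.21N+1$ (Theorem 4.1 and Corollary 5.1).

| Quantity | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| $T_{\rm call}$ | $\max\{N_x,N_y\}$ | $2N$ | $N$ |
| $T_{\rm prod}$ | $\max\{N_x,N_y\}$ | $2N$ | between $N$ and $1.21N$ |
| Euclidean residual, (1.2) | $\ell R/m$ | $4\ell R/m$ | $2\ell R/m$ |
| Euclidean residual, (1.1) | $\ell R/m$ | $4\ell R/m$ | between $1.75\ell R/m$ and $2\ell R/m$ |

Table 1: Leading terms of the worst-case bounds.

We do not determine the constants in the second and fourth rows, and we do not treat randomized algorithms.

### 1.4 Organization of the paper

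Section 2 normalizes and lifts the problem. Section 3 states B-APD in prediction-correction form and bounds its number of calls. Section 4 proves the lower bounds. Section 5 analyzes A-APD.

## 2 Preliminaries

### 2.1 Reformulation of the problem

Substitute $x=(\epsilon_y/\ell)x'$ and $y=(\epsilon_x/\ell)y'$, and divide the two inclusions in (1.2) by $\epsilon_x$ and $\epsilon_y$, respectively. This replaces $K$ by $K/\ell$ and preserves subdifferentials and maximal monotonicity. When studying (1.3) we may therefore assume

$$\|K\|\le1,\qquad\epsilon_x=\epsilon_y=1,\qquad\|x^*\|\le N_x,\qquad\|y^*\|\le N_y.\tag{2.1}$$

For $\|K\|\le1$, let $\mathcal H=\mathcal Y\times\mathcal X$ and define, following [16],

$$E_xx=\big(Kx,(\mathbf I-K^\top K)^{1/2}x\big),\qquad E_yy=(y,0).$$

Both maps are isometries, and $E_y^\top E_x=K$.

Let $\mathcal G\subset\mathcal H^2\times\mathcal H^2$ consist of the pairs $(u,r)$ such that $u=(E_xx,E_yy)$ and $(E_x^\top r_1,E_y^\top r_2)$ is a residual at $(x,y)$. The operator in (1.2) is monotone, so

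$$\langle r-r',u-u'\rangle\ge0\qquad\text{for all }(u,r),(u',r')\in\mathcal G.\tag{2.2}$$

A solution gives $(u^*,0)\in\mathcal G$ with $u^*=(E_xx^*,E_yy^*)$. The two components of the residual associated with $(u,r)$ have norms at most $\|r_1\|$ and $\|r_2\|$.

The square root is never computed. Call $h\in\mathcal H$ *available* if we store $a,b,Ka,K^\top b$ with $h=E_xa+E_yb$. Linear combinations of available vectors are available. For an available $h$ and arbitrary $x,y$, the quantities

$$E_x^\top h=a+K^\top b,\quad E_y^\top h=Ka+b,\quad\langle h,E_xx+E_yy\rangle=\langle E_x^\top h,x\rangle+\langle E_y^\top h,y\rangle\tag{2.3}$$

need no oracle call. One call at $(x,y)$ makes $E_xx$ and $E_yy$ available.

### 2.2 Some matrices and a potential function

For $\nu\in[-1,1]$, put $\tau=1+\nu$ if $\nu\ge0$ and $\tau=1/(1-\nu)$ if $\nu<0$. Put $\sigma=1/\tau$. On $\mathcal H^2$ define

$$Q_\nu=\begin{bmatrix}\frac1\tau\mathbf I&-\mathbf I\\ \mathbf I&\frac1\sigma\mathbf I\end{bmatrix},\qquad D_\nu=\begin{bmatrix}(1+\nu)\mathbf I&\mathbf 0\\ \mathbf 0&(1-\nu)\mathbf I\end{bmatrix}.$$

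**Proposition 2.1.** *For every $h\in\mathcal H^2$,*

$$\langle h,Q_\nu^{-1}h\rangle\ge\max\big\{\tfrac12\langle h,D_\nu h\rangle,\ \tfrac14\|h\|^2\big\}.\tag{2.4}$$

*For every $v\in\mathcal H^2$, the formulas*

$$\tilde x=\operatorname{prox}_{\tau f}(\tau E_x^\top v_1),\quad\tilde y=\operatorname{prox}_{\sigma g}(\sigma E_y^\top v_2),\quad\tilde u=(E_x\tilde x,E_y\tilde y),\quad\tilde r=v-Q_\nu\tilde u\tag{2.5}$$

*define a pair $(\tilde u,\tilde r)\in\mathcal G$.*

*Proof.* Since $\tau\sigma=1$,

$$Q_\nu^{-1}=\frac12\begin{bmatrix}\tau\mathbf I&\mathbf I\\-\mathbf I&\sigma\mathbf I\end{bmatrix}.$$

The bounds $\tau\ge\max\{1+\nu,\frac12\}$ and $\sigma\ge\max\{1-\nu,\frac12\}$ give (2.4). Next,

$$E_x^\top\tilde r_1=(E_x^\top v_1-\tilde x/\tau)+K^\top\tilde y,\qquad E_y^\top\tilde r_2=(E_y^\top v_2-\tilde y/\sigma)-K\tilde x.$$

The terms in parentheses belong to $A\tilde x$ and $B\tilde y$, respectively. □

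Define the imbalance of $S\in\mathcal H^2$ by $\chi(S)=\frac12(\|S_1\|^2-\|S_2\|^2)$. Then $|S|^2=\frac12\|S\|^2+|\chi(S)|$. For $\Gamma>0$, we smooth this expression by setting

$$\phi_\Gamma(s)=\max_{-1\le\nu\le1}\Big\{\nu s-\frac\Gamma2\nu^2\Big\},\qquad\Phi_\Gamma(S)=\frac12\|S\|^2+\phi_\Gamma(\chi(S)).$$

The Huber function $\phi_\Gamma$ is convex and $1$-Lipschitz. Its derivative is the projection of $s/\Gamma$ onto $[-1,1]$, which is $(1/\Gamma)$-Lipschitz. The value $\Phi_\Gamma(S)$ is nonincreasing in $\Gamma$, and

$$\Phi_\Gamma(S)\ge\max\{0,\ |S|^2-\Gamma/2\}.\tag{2.6}$$

## 3 Convergence analysis

Throughout this section we assume (2.1). The algorithm stores a weight $t$, a weighted sum $U$ of lifted points, and the corresponding sum $S$ of lifted residuals.

---

**Algorithm 3.1: B-APD.**

**Initialization:** Set $t=0$ and $U=S=0\in\mathcal H^2$. Choose $\eta_k\in(0,1)$ and a nondecreasing sequence $\Gamma_k>0$. Let $\delta_k=1/(2k(k+1))$.

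**For** $k=1,2,\dots$

**Prediction step.** For a trial value $\nu\in[-1,1]$, apply (2.5) with

$$v=\frac{S+Q_\nu(U-D_\nu S)}{t+1},\tag{3.1}$$

and put

$$\Delta=(t+1)\tilde r-S,\qquad\hat\chi=\chi(S)+\langle S_1,\Delta_1\rangle-\langle S_2,\Delta_2\rangle.$$

Find $\nu$ such that

$$\phi_{\Gamma_k}(\hat\chi)-\nu\hat\chi+\tfrac12\Gamma_k\nu^2\le\delta_k.\tag{3.2}$$

**Oracle step.** Call the oracle at $(\tilde x,\tilde y)$. Return this point if $\|E_x^\top\tilde r_1\|\le1$ and $\|E_y^\top\tilde r_2\|\le1$.

**Correction step.** If $\|\Delta\|^2\le\eta_k\Gamma_k$, set $\theta=1-\eta_k$ (a *long* step). Otherwise set $\theta=1/8$ (a *short* step). Update

$$(t,U,S)\leftarrow(1-\theta)(t,U,S)+\theta(t+1)(1,\tilde u,\tilde r).\tag{3.3}$$

---

The components of $U$ and $S$ are available at the start of every iteration. By (2.3), $\tilde x$, $\tilde y$ and $\hat\chi$ can therefore be computed for any trial $\nu$ without a call. After the call, the components of $\tilde u,\tilde r,\Delta$ are available as well. Each iteration thus costs exactly one call.

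The function $\nu\mapsto\nu-\phi'_{\Gamma_k}(\hat\chi(\nu))$ is continuous, nonpositive at $-1$ and nonnegative at $1$. At each of its zeros the left side of (3.2) vanishes. Hence bisection finds an acceptable $\nu$ in finitely many trials. At a zero, a positive predicted imbalance gives $\tau>1$, so the rule favors the variable whose predicted residual is larger.

### 3.1 A descent property

By (3.3), the state always has the form

$$(t,U,S)=\sum_jw_j(1,u_j,r_j),\qquad w_j\ge0,\quad(u_j,r_j)\in\mathcal G.$$

An update multiplies the old weights by $1-\theta$ and gives the new pair the weight $\theta(t+1)$. In particular, $t$ increases by $\theta$. For the analysis, define

$$\Pi=\sum_jw_j\langle r_j,u_j\rangle,\qquad\Lambda=t\Pi-\langle S,U\rangle=\frac12\sum_{i,j}w_iw_j\langle r_i-r_j,u_i-u_j\rangle.$$

By (2.2),

$$\Lambda\ge0,\qquad\Pi\ge\langle S,u^*\rangle\ge-N|S|.\tag{3.4}$$

A subscript $+$ denotes a value after the update (3.3).

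**Lemma 3.1.** *For every $\nu\in[-1,1]$ and $\theta\in(0,1]$,*

$$\Pi_++\Lambda_+\le\Pi+\Lambda-\theta\langle D_\nu S,\Delta\rangle-\theta\langle\Delta,Q_\nu^{-1}\Delta\rangle.\tag{3.5}$$

*Proof.* Let $\Delta_U=(t+1)\tilde u-U$. Equations (2.5) and (3.1) give

$$\Delta_U=-D_\nu S-Q_\nu^{-1}\Delta.\tag{3.6}$$

Put $\tilde\Pi=(t+1)\langle\tilde r,\tilde u\rangle$ and

$$\beta=(t+1)\sum_jw_j\langle\tilde r-r_j,\tilde u-u_j\rangle=t\tilde\Pi+(t+1)\big(\Pi-\langle S,\tilde u\rangle-\langle\tilde r,U\rangle\big).$$

Then $\beta\ge0$ by (2.2). Expanding the inner product shows that

$$\langle\Delta,\Delta_U\rangle=\tilde\Pi-\Pi-\Lambda+\beta.$$

The update of the weights gives $\Pi_+=\Pi+\theta(\tilde\Pi-\Pi)$ and $\Lambda_+=(1-\theta)^2\Lambda+\theta(1-\theta)\beta$. Hence

$$\Pi_++\Lambda_+=\Pi+\Lambda+\theta\langle\Delta,\Delta_U\rangle-\theta(1-\theta)\Lambda-\theta^2\beta.$$

Drop the last two terms and use (3.6). □

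Write $t_k,S^k,\Pi_k,\Lambda_k$ for the values after iteration $k$, and $\Delta^k$ for the accepted $\Delta$ in that iteration. With $\Gamma_0=\Gamma_1$, set

$$\mathcal E_k=\Pi_k+\Lambda_k+\Phi_{\Gamma_k}(S^k),\qquad G_k=\frac1{64}\sum_{j\le k,\ j\text{ short}}\|\Delta^j\|^2.$$

**Lemma 3.2.** *As long as B-APD has not stopped, $\mathcal E_k\le1-G_k$. Consequently,*

$$|S^k|^2-N|S^k|+G_k\le1+\Gamma_k/2.\tag{3.7}$$

*Proof.* Consider iteration $k$. Abbreviate $\Gamma=\Gamma_k$, $\delta=\delta_k$, $\phi=\phi_\Gamma$ and $\chi=\chi(S)$.

By (3.2) and the definition of $\phi(\chi)$,

$$\phi(\hat\chi)\le\phi(\chi)+\nu(\hat\chi-\chi)+\delta.$$

The function maximized in the definition of $\phi(\hat\chi)$ is $\Gamma$-strongly concave, with maximizer $\phi'(\hat\chi)$. So (3.2) also gives $\frac\Gamma2(\nu-\phi'(\hat\chi))^2\le\delta$. Smoothness and Young's inequality now yield, for every real $z$,

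$$\phi(\hat\chi+z)\le\phi(\hat\chi)+\phi'(\hat\chi)z+\frac{z^2}{2\Gamma}\le\phi(\hat\chi)+\nu z+\delta+\frac{z^2}\Gamma.$$

We also have $\phi(\hat\chi+z)\le\phi(\hat\chi)+|z|$. Therefore

$$\phi(\hat\chi+z)\le\phi(\chi)+\nu(\hat\chi-\chi)+2\delta+\min\{|z|,\ \nu z+z^2/\Gamma\}.\tag{3.8}$$

Since $S_+=S+\theta\Delta$,

$$\chi(S_+)=(1-\theta)\chi+\theta(\hat\chi+z),\qquad\text{where }z=\theta\chi(\Delta),\quad|z|\le\tfrac\theta2\|\Delta\|^2.$$

Use the convexity of $\phi$ and (3.8), and add the expansion of $\frac12\|S_+\|^2$. This gives

$$\Phi_\Gamma(S_+)\le\Phi_\Gamma(S)+\theta\langle D_\nu S,\Delta\rangle+2\delta+\min\Big\{\theta^2\|\Delta\|^2,\ \frac{\theta^2}2\langle\Delta,D_\nu\Delta\rangle+\frac{\theta\|\Delta\|^4}{4\Gamma}\Big\}.$$

Now add (3.5), and apply (2.4) and $\Phi_{\Gamma_k}\le\Phi_{\Gamma_{k-1}}$. We obtain

$$\mathcal E_k\le\mathcal E_{k-1}+2\delta_k-\frac\theta4\|\Delta\|^2\max\Big\{1-4\theta,\ 1-\theta-\frac{\|\Delta\|^2}{\Gamma_k}\Big\}.$$

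In a long step the second entry of the maximum is nonnegative. In a short step the first entry gives a decrease of $\|\Delta\|^2/64$. Since $\mathcal E_0=0$ and $\sum_k2\delta_k=1$, we conclude that $\mathcal E_k\le1-G_k$. Inequality (3.7) follows from (2.6) and (3.4). □

### 3.2 The number of calls

**Theorem 3.1.** *Assume (2.1) with $N\ge16$. Take the constant parameters*

$$\eta=\frac8{8+\sqrt N},\qquad\Gamma=\frac{64N}\eta.$$

*Then B-APD returns a $(1,1)$-KKT point of (1.2) within $N+36\sqrt N+197$ calls. With bisection, each iteration uses $O(\log N)$ proximal evaluations.*

*Proof.* Put $c=(1+\Gamma/2)/N\le4\sqrt N+33$ and

$$\mu_k=t_k+G_k/N-N-c.$$

Since $s^2-Ns\ge N(s-N)$ for all real $s$, inequality (3.7) implies

$$0\le|S^k|\le t_k-\mu_k.\tag{3.9}$$

A long step increases $\mu_k$ by $1-\eta$. A short step has $\|\Delta^k\|>8\sqrt N$ and increases $\mu_k$ by at least $\|\Delta^k\|^2/(64N)>1$. Define

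$$k_0=\Big\lceil(N+12\sqrt N+33)\Big(1+\frac8{\sqrt N}\Big)\Big\rceil,\qquad k_1=k_0+\lceil16\sqrt N\rceil.$$

For $N\ge16$ we have $k_1\le N+36\sqrt N+197\le64N$.

Suppose the algorithm does not stop in its first $k_1$ iterations. Since $1/(1-\eta)=1+8/\sqrt N$, we have $\mu_{k_0}\ge8\sqrt N$. Let $k_0<k\le k_1$. Failure of the stopping test gives $|\tilde r|>1$, so by (3.9),

$$t_{k-1}+1<|S^{k-1}+\Delta^k|\le t_{k-1}-\mu_{k-1}+\|\Delta^k\|.$$

Thus $\|\Delta^k\|>\mu_{k-1}\ge8\sqrt N$. The step is short, and $\mu_k\ge\mu_{k-1}+\mu_{k-1}^2/(64N)$. By (3.9), $\mu_{k-1}\le t_{k-1}\le k_1\le64N$. Hence

$$\frac1{\mu_k}\le\frac1{\mu_{k-1}}-\frac1{64N+\mu_{k-1}}\le\frac1{\mu_{k-1}}-\frac1{128N}.$$

Summing over $k_0<k\le k_1$ gives

$$0<\frac1{\mu_{k_1}}\le\frac1{8\sqrt N}-\frac{16\sqrt N}{128N}=0.$$

This contradiction proves the bound on the number of calls.

It remains to count the bisection steps. By (3.7), $\|S\|=O(N)$, and by Lemma 3.2 and (2.6), $\Pi+\Lambda\le1$. For any trial $\nu$, apply (3.5) with $\theta=1$, together with (2.4) and (3.4):

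$$\tfrac14\|\Delta(\nu)\|^2\le1+2\|S\|\|\Delta(\nu)\|+N|S+\Delta(\nu)|.$$

So $\|\Delta(\nu)\|=O(N)$ uniformly in $\nu$.

For two trials, (2.2) gives $\langle\Delta(\nu)-\Delta(\nu'),\Delta_U(\nu)-\Delta_U(\nu')\rangle\ge0$. Insert (3.6), use (2.4), and note that $D_\nu$ and $Q_\nu^{-1}$ are $1$-Lipschitz in $\nu$. This gives

$$\|\Delta(\nu)-\Delta(\nu')\|\le4|\nu-\nu'|\big(\|S\|+\|\Delta(\nu')\|\big).$$

The left side of (3.2) is therefore $O(N^2)$-Lipschitz in $\nu$. It vanishes somewhere in every bisection interval, and $1/\delta_k=O(N^2)$. Hence $O(\log N)$ trials suffice. □

### 3.3 Unknown distance to the solution set

**Theorem 3.2.** *Assume (2.1) and take $\eta_k=\frac12k^{-1/5}$ and $\Gamma_k=k^{9/5}$, which do not depend on $N$. Then B-APD returns a $(1,1)$-KKT point of (1.2) within $N+O(N^{4/5}+1)$ calls. The implied constant is absolute.*

*Proof.* Suppose the algorithm does not stop in its first $n$ iterations, where $n\ge N$ and $n$ exceeds a sufficiently large absolute constant. Let $s$ be the number of short steps among them. By (3.7),

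$$\frac1{128}\sum_{j=1}^sj^{8/5}\le G_n\le1+\frac{n^{9/5}}2+\frac{N^2}4\le2n^2.$$

Thus $s=O(n^{10/13})$, and some step is long. Let $k\le n$ be the last long step. Then

$$t_{k-1}+1\ge t_k\ge n-s-\sum_{j\le n}\eta_j=n-O(n^{4/5}).$$

The stopping test failed at step $k$, and $\|\Delta^k\|\le n^{4/5}$. Hence $|S^{k-1}|\ge n-O(n^{4/5})\ge n/2$. Dividing (3.7), taken at index $k-1$, by $|S^{k-1}|$ gives $|S^{k-1}|\le N+O(n^{4/5})$. Therefore $n\le N+O(n^{4/5})$, which proves the claim. □

## 4 Lower complexity bounds

In this section an algorithm may use $n$ rounds, each consisting of at most $b$ simultaneous calls, where $b$ is any fixed integer. This includes algorithms with $n$ calls or $n$ products. An output that has no residual counts as having infinite error.

### 4.1 A hidden chain

Let $p=\lceil(n+1)/2\rceil$, so that $n+1\le2p\le n+2$. Take an orthogonal sum

$$\mathcal X=\mathbb Re_0\oplus\mathcal X_1\oplus\mathcal X_2,$$

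where $\|e_0\|=1$ and each of $\mathcal X_1,\mathcal X_2,\mathcal Y$ has dimension $p+bn+1$. Write $\xi=\langle e_0,x\rangle$, and let $P$ be the orthogonal projection onto $\mathcal X_2$. These objects are known to the algorithm.

The hidden data are orthonormal vectors $e_1,\dots,e_{p-1}\in\mathcal X_1$, a unit vector $e_p\in\mathcal X_2$, and orthonormal vectors $h_1,\dots,h_p\in\mathcal Y$. With $\omega_0=\omega_p=\sqrt2$ and all other $\omega_i=1$, set

$$K=\frac12\sum_{i=1}^ph_i(\omega_{i-1}e_{i-1}-\omega_ie_i)^\top.\tag{4.1}$$

The inequality $(s-s')^2\le2s^2+2s'^2$ shows that $\|K\|\le1$. The vectors

$$\bar e=\sqrt2\sum_{i=0}^p\frac{e_i}{\omega_i},\qquad\bar h=\sqrt2\sum_{i=1}^ph_i$$

satisfy

$$\|\bar e\|^2=\|\bar h\|^2=2p,\qquad K\bar e=0,\qquad K^\top\bar h=e_0-e_p.\tag{4.2}$$

All instances below have $B=0$, and their operator $A$ is defined through $e_0$ and $P$ alone. Knowing $A$ and $B$ therefore reveals nothing about the hidden data. By (4.2), the point $(\alpha\bar e,\beta\bar h)$ solves (1.2) whenever

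$$\beta(e_p-e_0)\in A(\alpha\bar e).\tag{4.3}$$

At $x=\alpha\bar e$ we have $\xi=\alpha$ and $Px=\alpha e_p$.

**Lemma 4.1.** *Fix such an operator $A$ and an $n$-round algorithm. The hidden data can be chosen so that the output $(x,y)$ satisfies $x\perp e_p$. In that case,*

$$\|d_y\|^2\ge\frac{\xi^2}{2p}\qquad\text{for }d_y=-Kx.\tag{4.4}$$

*Moreover, put $w=Px/\|Px\|$ if $Px\ne0$, and $w=0$ otherwise. If $d_x=s_0e_0+s_1w+K^\top y$, with $s_1=0$ when $w=0$, then*

$$\|d_x\|^2\ge\frac{s_0^2}{2p}+s_1^2.\tag{4.5}$$

*Proof.* List the chain as $v_0,\dots,v_{2p}=e_0,h_1,e_1,\dots,h_p,e_p$, viewed in $\mathcal X\times\mathcal Y$. After seeing the queries of round $k$, choose $v_k$ in its prescribed subspace, orthogonal to the earlier $v_j$ and to all queries so far. After seeing the output, choose $v_{n+1},\dots,v_{2p}$ in the same way and orthogonal to the output too. The dimensions allow these choices.

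The queries of round $k$ are then orthogonal to every $v_j$ with $j\ge k$. Since (4.1) couples only neighbors in the chain, their answers depend only on $v_0,\dots,v_k$. They can thus be given in round $k$ and agree with the final $K$. Since $2p\ge n+1$, we have $x\perp e_p$.

By (4.2), $\langle d_y,\bar h\rangle=-\xi$, which gives (4.4). The vector $w$ is orthogonal to every $e_i$, so $w\perp\bar e$ and $Kw=0$. Hence $\langle d_x,\bar e\rangle=s_0$ and $\langle d_x,w\rangle=s_1$. Bessel's inequality gives (4.5). □

### 4.2 Two separate tolerances

**Theorem 4.1.** *Let $N_x,N_y>0$. For every $n$-round algorithm there is a problem (1.1) satisfying (2.1) such that every residual at the output obeys*

$$\max\{\|d_x\|,\|d_y\|\}\ge\frac{N_x+N_y}{n+3}.$$

*Consequently, $T_{\rm prod}\ge T_{\rm call}\ge N-3$.*

*Proof.* Replacing $(f,g,K)$ by $(g,f,-K^\top)$ exchanges the two variables, so we may assume $N_x\le N_y$. Put

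$$\alpha=\frac{N_x}{\sqrt{2p}},\qquad\beta=\frac{N_y}{\sqrt{2p}},\qquad c=\alpha+\beta,\qquad\kappa=\frac\beta\alpha\ge1.$$

Let $g=0$ and

$$f(x)=\begin{cases}-c\,\xi,&\xi+\kappa\|Px\|\le c,\\+\infty,&\text{otherwise}.\end{cases}$$

The constraint is strictly feasible at the origin. So the subgradients at a feasible $x$ are $(\lambda-c)e_0+\lambda\kappa w'$, where $w'\in\partial\|P\cdot\|(x)$, $\lambda\ge0$, and $\lambda=0$ if the constraint is inactive.

The constraint is active at $\alpha\bar e$, and $\lambda=\alpha$ gives (4.3). Thus $(\alpha\bar e,\beta\bar h)$ is a solution whose components have norms $N_x$ and $N_y$.

Apply Lemma 4.1. If the constraint is active at the output and $Px=0$, then $\xi=c$, and (4.4) gives $\|d_y\|\ge c/\sqrt{2p}$.

In every other case (4.5) applies with $s_0=\lambda-c$ and $s_1=\lambda\kappa$. The Cauchy-Schwarz inequality then gives

$$c=-s_0+s_1/\kappa\le\sqrt{2p+1}\,\|d_x\|.$$

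In both cases the larger component has norm at least $N/\sqrt{2p(2p+1)}\ge N/(n+3)$. □

Theorems 3.1 and 4.1 prove (1.6).

### 4.3 The Euclidean residual

**Theorem 4.2.** *Fix $\ell,R>0$ and an $n$-round algorithm. Consider instances with $\|K\|\le\ell$ and a solution of norm at most $R$.*

*(i) For some such inclusion (1.2), every residual at the output satisfies $\|d\|\ge2\ell R/(n+3)$.*

*(ii) For some such problem (1.1), every residual at the output satisfies $\|d\|\ge7\ell R/(4(n+6))$.*

*Proof.* By scaling, let $\ell=1$. Put $\alpha=\beta=R/(2\sqrt p)$, so that $(\alpha\bar e,\alpha\bar h)$ has norm $R$.

(i) Define

$$Ax=(\xi+2\|Px\|-4\alpha)e_0+Px.$$

This operator is continuous and satisfies

$$\langle Ax-Ax',x-x'\rangle\ge\big(|\xi-\xi'|-\|P(x-x')\|\big)^2.$$

It is therefore maximal monotone, and it satisfies (4.3). Lemma 4.1 applies with $s_1=\|Px\|$ and $s_0=\xi+2s_1-4\alpha$. Hence

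$$4\alpha=\xi-s_0+2s_1\le\sqrt{4p+4}\,\|d\|.$$

It follows that $\|d\|\ge R/\sqrt{p(p+1)}\ge2R/(2p+1)\ge2R/(n+3)$.

(ii) Put $\varrho=7\alpha/\sqrt8$ and define the closed convex function

$$\varphi(s)=-\int_0^s\sqrt{\varrho^2-\max\{z,0\}^2}\,dz\quad(s\le\varrho),\qquad\varphi(s)=+\infty\quad(s>\varrho).$$

For $s<\varrho$ we have $-\varrho\le\varphi'(s)\le0$ and $s^2+\varphi'(s)^2\ge\varrho^2$. Let $g=0$ and

$$f(x)=\max\big\{\varphi(\xi),\ \varphi(\alpha)-\alpha\xi+\alpha\|Px\|\big\}.$$

Both pieces are active at $\alpha\bar e$, and the gradient of the second gives (4.3).

We claim that the second piece is inactive whenever $Px=0$. The function $\varphi(s)+\alpha s-\varphi(\alpha)$ is minimized at $s_*=\sqrt{\varrho^2-\alpha^2}$. Its minimum is

$$\alpha s_*-\int_\alpha^{s_*}\sqrt{\varrho^2-z^2}\,dz=\frac{\varrho^2}2(\cos\vartheta-\vartheta),\qquad\vartheta=\arcsin\frac{33}{49}.$$

This is positive, because $\cos\vartheta=\sqrt{1312}/49>0.739>\vartheta$. The claim follows.

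Apply Lemma 4.1. If $\xi=\varrho$ at the output, then $\|d\|\ge\varrho/\sqrt{2p}$. If $\xi<\varrho$, every residual has the form required for (4.5), with

$$s_0=(1-\lambda)\varphi'(\xi)-\lambda\alpha,\qquad s_1=\lambda\alpha.$$

Here $\lambda\in[0,1]$, and $\lambda=0$ if $Px=0$. Since $|s_0-\varphi'(\xi)|\le\lambda\varrho$,

$$\varrho\le\sqrt{\xi^2+s_0^2}+\frac\varrho\alpha s_1\le\sqrt{2p+49/8}\,\|d\|.$$

In both cases,

$$\|d\|\ge\frac{7R}{4\sqrt{2p(2p+49/8)}}\ge\frac{7R}{4(n+6)}.\qquad\square$$

## 5 Extension to single matrix-vector products

B-APD uses two products in each call. We now analyze A-APD (1.5), which uses one product per step and fixed stepsizes.

**Theorem 5.1.** *Let $\tau,\sigma>0$ satisfy $\tau\sigma\|K\|^2\le1$, let $m\ge1$, and let $(x^*,y^*)$ solve (1.2). The output of A-APD has a residual satisfying*

$$\frac m2\big(\tau\|d_x\|^2+\sigma\|d_y\|^2\big)\le-\langle d_x,x^*\rangle-\langle d_y,y^*\rangle.\tag{5.1}$$

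*In particular, if $\|K\|\le\ell$ and $\tau=\sigma=1/\ell$, then $\|d\|\le2\ell\|(x^*,y^*)\|/m$.*

*Proof.* The substitution $x=\sqrt\tau x'$, $y=\sqrt\sigma y'$ reduces the claim to $\tau=\sigma=1$ and $\|K\|\le1$.

*Lifted iterates.* Write $(E_k,w^k)=(E_x,x^k)$ for odd $k$ and $(E_k,w^k)=(E_y,y^k)$ for even $k$. In $\mathcal H$, define

$$V_0=0,\qquad O_k=2kE_kw^k-V_k,\qquad V_{k+1}=(-1)^{k+1}O_k\qquad(0\le k\le m).$$

Then $V_1=O_0=0$, and for $k\ge1$,

$$V_{k+1}+V_{k-1}=2(k-1)E_{k-1}w^{k-1}+2(-1)^{k+1}kE_kw^k.$$

Comparing with (1.5) shows by induction that $z^k=E_k^\top V_k$.

For $k\ge1$ put $a_k=V_k/k-E_kw^k$. Then $E_k^\top a_k=z^k/k-w^k$ belongs to $Aw^k$ for odd $k$ and to $Bw^k$ for even $k$. With the weight $t=k$ and $h=E_kw^k$, $a=a_k$, the quantities of step $k$ are

$$V=t(h+a),\qquad O=t(h-a),\qquad\pi=t\langle a,h\rangle,\tag{5.2}$$

where the last equation defines $\pi_k$. Set $\pi_0=0$.

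The final proximal step also has the form (5.2). It has weight $m$, input $\bar V=(V_{m-1}+V_{m+1})/2$, and the same operator as step $m-1$. Denote its other two quantities by $\bar O$ and $\bar\pi$.

*A telescoping inequality.* For weights $0\le t<t'$ we have the identity

$$\langle t'a'-ta,\,t'h'-th\rangle=(t'-t)(\pi'-\pi)+tt'\langle a'-a,h'-h\rangle.$$

If the two steps use the same operator, or if $t=0$, the last term is nonnegative. Therefore

$$4(t'-t)(\pi'-\pi)\le\|V'-V\|^2-\|O'-O\|^2.\tag{5.3}$$

Let $\gamma_k=\|V_k-V_{k-2}\|^2$. Then $\pi_1=-\gamma_2/4$, and (5.3) gives $\pi_k-\pi_{k-2}\le(\gamma_k-\gamma_{k+1})/8$ for $2\le k\le m$. Summing,

$$\pi_m+\pi_{m-1}\le-\gamma_{m+1}/8.$$

For the final step, (5.3) gives $\bar\pi-\pi_{m-1}\le\gamma_{m+1}/16-\|\bar O-O_{m-1}\|^2/4$. Thus

$$\pi_m+\bar\pi\le-\frac14\Big(\frac{\gamma_{m+1}}4+\|\bar O-O_{m-1}\|^2\Big).\tag{5.4}$$

*The output residual.* Use superscripts $x$ and $y$ for the quantities (5.2) of the two output components. Both have weight $m$. Set

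$$u=(h^x,h^y),\qquad r=(a^x+h^y,\ a^y-h^x).$$

Then $(u,r)\in\mathcal G$ and $m\langle r,u\rangle=\pi_m+\bar\pi$. Moreover,

$$m(r_1-r_2)=V^x+O^y,\qquad m(r_1+r_2)=V^y-O^x.$$

Up to order and sign, these two vectors are $\bar V-V_{m+1}$ and $\bar O-O_{m-1}$. So the expression in parentheses in (5.4) equals $2m^2\|r\|^2$. By (2.2),

$$\frac m2\|r\|^2\le-\langle r,u\rangle\le-\langle r,u^*\rangle.$$

The residual $d=(E_x^\top r_1,E_y^\top r_2)$ therefore satisfies (5.1). The last assertion follows from the Cauchy-Schwarz inequality. □

By Theorems 4.2(i) and 5.1, the minimax Euclidean residual for (1.2) after $m$ products, or $m$ calls, lies between $2\ell R/(m+3)$ and $2\ell R/m$.

**Corollary 5.1.** *For all $N_x,N_y>0$,*

$$T_{\rm prod}\le\Big\lceil\frac{N+\sqrt{N^2+4N_xN_y}}2\Big\rceil\le\frac{1+\sqrt2}2N+1.$$

*Proof.* Assume (2.1), and let $m$ be the integer in the statement. Then $m^2-N_xN_y\ge mN$. Squaring and rearranging gives

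$$(m^2-N_x^2)(m^2-N_y^2)\ge4m^2N_xN_y.$$

Hence the choice $\tau=2mN_x/(m^2-N_y^2)$, $\sigma=1/\tau$ satisfies

$$\tau(m^2-N_y^2)\ge2mN_x,\qquad\sigma(m^2-N_x^2)\ge2mN_y.\tag{5.5}$$

Since $N_y\|d_y\|-\frac m2\sigma\|d_y\|^2\le\tau N_y^2/(2m)$, inequality (5.1) implies

$$\frac{m\tau}2\|d_x\|^2\le N_x\|d_x\|+\frac{\tau N_y^2}{2m}.$$

If $\|d_x\|>1$, dividing by $\|d_x\|^2$ contradicts the first inequality of (5.5). The symmetric argument gives $\|d_y\|\le1$. The second bound in the statement follows from $4N_xN_y\le N^2$. □
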